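\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\sR}{\mathscr R}
\newcommand{\sG}{\mathscr G}
\newcommand{\sD}{\mathscr D}
\newcommand{\sL}{\mathscr L}
\newcommand{\e}{\varepsilon}

\begin{document}
\title{\Large\bf Minimizing the Ruin Probability under the Sparre Andersen Model:\\ Arbitrary Claims and Infinite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{135mm}
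{\bf Abstract.}
We study the minimal ruin probability of a Sparre Andersen surplus controlled by proportional reinsurance. For a finite horizon and a continuous claim distribution, Tian and Bai characterized the maximal survival probability $V$ as the unique continuous constrained viscosity solution of a Hamilton-Jacobi-Bellman equation. We prove a comparison principle for semicontinuous solutions, for every claim distribution and for every horizon, finite or infinite. On the infinite horizon we obtain a Liouville theorem: the bounded solutions are exactly the nonnegative multiples of $V$. This needs no discounting, no moments, no net profit condition and no condition at infinity. We also give an explicit criterion for $V$ to be nonzero, and a Cram\'er-Lundberg approximation with convergence of the optimal retention. An optimal randomized strategy always exists, while an optimal nonrandomized one may not.

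\vspace{3mm}{\bf Keywords:} Sparre Andersen model, ultimate ruin probability, proportional reinsurance, viscosity solution, Liouville theorem.

\vspace{3mm}{\bf 2020 Mathematics Subject Classification:} 49L25, 93E20, 91G05.
\end{minipage}
\end{center}

\section{Introduction}

We consider an insurer who adjusts a proportional reinsurance treaty over time in order to make ruin as unlikely as possible. For Poisson arrivals the infinite-horizon problem is well understood. Schmidli \cite{S01,S02} solved the Hamilton-Jacobi-Bellman (HJB) equation and found optimal feedback strategies. Large-capital asymptotics for controlled risk processes are given by Hipp and Schmidli \cite{HS} and Schmidli \cite{S08}. Recently Klinge and Schmeck \cite{KS} extended this theory to controls that also change the claim frequency. In these works the equation can be integrated forward in the surplus, starting from zero.

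For renewal arrivals the time since the last claim becomes a state variable, and forward integration is no longer available. Centeno \cite{C} and Hald and Schmidli \cite{HaS} optimize the adjustment coefficient over static treaties. Casta\~ner et al.\ \cite{CCM} study threshold treaties. Bai et al.\ \cite{BMX} and Miao \cite{M} apply dynamic programming to discounted dividends. The closest work to ours is Tian and Bai \cite{TB}. For a finite horizon and a continuous claim distribution, their Theorems 4.4 and 5.1 state that the value function $V$ is the unique continuous constrained viscosity solution, in the sense of Soner \cite{So}, of the HJB equation. We know of no corresponding result for the ultimate ruin probability.

Our main result is Theorem \ref{main}. It applies to an arbitrary claim distribution and to bounded semicontinuous subsolutions $u$ and supersolutions $v$. On a finite horizon it gives $u\le V\le v$. On the infinite horizon it gives
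\[
u\le\Big(\limsup_{x\to\infty}u(x,0)^+\Big)V,\qquad v\ge\Big(\lim_{x\to\infty}v(x,0)\Big)V,
\]
where the existence of the second limit is part of the statement. This classifies all bounded solutions.

The main difficulty is the infinite horizon. On a finite horizon there is a positive probability that no further claim occurs, and this acts as a discount factor. On the infinite horizon uniqueness fails without a normalization, and one must exclude solutions that oscillate at infinity. We use a strong maximum principle together with the following observation. A suitable lottery between full reinsurance and no reinsurance holds the surplus fixed until the next claim, and cedes that claim with a fixed positive probability. It can therefore reset the renewal clock without moving the surplus. This forces every bounded supersolution to converge at infinity.

The same tools give further information on the solution. Theorem \ref{crit} gives an explicit criterion for survival to be possible, which is weaker than the net profit condition. Theorem \ref{CL} gives the exact exponential asymptotics of the minimal ruin probability and the limit of the optimal retention. Theorem \ref{dpp} and Proposition \ref{nonex} show that $V$ is always attained by a randomized strategy, but not always by an ordinary one.

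Several techniques are borrowed. The claim-to-claim reduction with relaxed controls is standard for piecewise deterministic processes; see Davis \cite{D} and, in insurance, Sch\"al \cite{Sch} and Miao \cite{M}. Freezing the nonlocal term follows Davis and Farid \cite{DF}. The shifted mollification in Lemma \ref{sub} is a form of Krylov's method \cite{Kr}. Randomized treaties were studied in static models by Gajek and Zagrodny \cite{GZ} and Albrecher and Cani \cite{AC}. The use of Wiener's Tauberian theorem is classical in renewal theory.

Section 2 describes the model. Section 3 proves continuity and the dynamic programming principle. Section 4 treats the HJB equation, and Section 5 proves the main theorem. Section 6 studies the ultimate ruin probability.

\section{Model and Assumption}

Claims arrive according to a renewal process. The waiting times have distribution function $F$, tail $\bar F(t)=\exp\{-\int_0^t\lambda\}$ and density $f=\lambda\bar F$. The claim sizes $U_i$ are independent copies of a variable $U$ with distribution function $G$, and are independent of the arrivals. We call the time $W_t$ since the last claim the \emph{age}. Under $\PP_w$ the initial age is $w$, so the time $\tau$ until the first claim has density $f_w(t)=f(w+t)/\bar F(w)$. Its distribution function and tail are denoted by $F_w$ and $\bar F_w$.

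An insurer who retains the fraction $q\in[0,1]$ of each claim has the net premium rate
\[
c(q)=p[(1+\eta)q-\eta]\in[-\eta p,p].
\]
Start at time $s$, and let $\sigma_1<\sigma_2<\cdots$ be the later claim times. A predictable $[0,1]$-valued process $\pi$ gives the surplus
\begin{equation}\label{X}
X_t=x+\int_s^tc(\pi_r)\,dr-\sum_{\sigma_i\le t}\pi_{\sigma_i}U_i .
\end{equation}
For a horizon $T\in(0,\infty]$, let $J(s,x,w;\pi)$ be the $\PP_w$-probability that $X_t\ge0$ for all finite $t\in[s,T]$. The value function is
\[
V(s,x,w)=\sup_\pi J(s,x,w;\pi),\qquad s,x,w\ge0,
\]
with $V=1$ for $s\ge T$. When $T=\infty$, all functions are taken to be independent of $s$, and we often omit this argument. The following assumption holds throughout.

\begin{assum}\label{A}
The constants $p$ and $\eta$ are positive. $G$ is any distribution function on $[0,\infty)$ with $G(0)<1$. The intensity $\lambda$ is continuous on $[0,\infty)$ and positive on $(0,\infty)$, and $\int_0^\infty\lambda=\infty$.
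\end{assum}

Continuity of $\lambda$ is not listed in \cite[Assumption 2.1]{TB}, but it is used in the proofs of Theorems 4.4 and 5.1 there.

A \emph{plan} is a Borel map $t\mapsto\alpha_t$ from $[0,\infty)$ to the probability measures on $[0,1]$. Plans that agree a.e.\ are identified, and $\sR$ is the set of plans. A plan is \emph{pure} if its values are point masses, in which case we view it as a $[0,1]$-valued function. A \emph{step plan} is a piecewise constant pure plan with finitely many jumps on bounded intervals. Let $\bar\alpha_t$ be the mean of $\alpha_t$, and put
\[
C^\alpha(t)=\int_0^tc(\bar\alpha_r)\,dr,\qquad Z^\alpha=C^\alpha(\tau)-QU .
\]
Here $Q$ has conditional law $\alpha_\tau$ given $\tau$, and $U$ is independent of $(\tau,Q)$. Thus $Z^\alpha$ is the change in surplus up to and including the next claim. The plans that are feasible with capital $x\ge0$ form the set
\[
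\sR(x)=\{\alpha\in\sR:\ x+C^\alpha(t)\ge0\text{ for all }t\}.
\]
We write $\alpha^{[L]}$ for the plan that follows $\alpha$ before time $L$ and retains everything afterwards. The lottery mentioned in the introduction is
\begin{equation}\label{lot}
\nu=\theta\delta_0+(1-\theta)\delta_1,\qquad\theta=\frac1{1+\eta};\qquad\text{it satisfies } c(\bar\nu)=0 .
\end{equation}

A \emph{randomized strategy} chooses a plan at the initial time and after each claim, as a Borel function of the history, and follows it until the next claim. By the representation of predictable processes for marked point processes \cite{J}, the strategies in \eqref{X} are those that use only pure plans. We call them pure strategies.

We give $\sR$ the Young topology. Thus $\alpha^n\to\alpha$ means that $\iint\phi\,\alpha^n_t(dq)dt\to\iint\phi\,\alpha_t(dq)dt$ whenever $\phi(t,q)$ is measurable in $t$, continuous in $q$, and $\int\sup_q|\phi|\,dt<\infty$. The space $\sR$ is compact and metrizable, and step plans are dense in it; see \cite[Chapter IV]{W} and \cite[\S43]{D}. If $\alpha^n\to\alpha$, then $C^{\alpha^n}\to C^\alpha$ locally uniformly. Testing with bounded Lipschitz functions then shows that
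\begin{equation}\label{law}
(\tau,Z^{\alpha^n})\to(\tau,Z^\alpha)\quad\text{in law under each }\PP_w .
\end{equation}

For $T<\infty$ we use the domain of \cite{TB},
\[
D=\{0\le w\le s\le T,\ 0\le x\le\eta p(T-s)\},\qquad\Gamma=D\cap\{x=\eta p(T-s)\}.
\]
On this domain only the values of $\lambda$ on $[0,T]$ matter. For $T=\infty$ we put $D=\{(x,w):x,w\ge0\}$ and $\Gamma=\emptyset$. In both cases $\sD$ is the interior of $D$, and $\sD^*=D\setminus\Gamma$.

\section{Basic Properties of the Value Function}

A function $g(s,x)$ given for $s<T$ and $x\ge0$ is always extended by $g=0$ for $s<T$, $x<0$, and by $g=1$ for $s\ge T$. This applies in particular to $u^0(s,x):=u(s,x,0)$. We let $g_*$ be the function obtained from $g$ by replacing $g(s,0)$ with $\min\{g(s,0),0\}$ for $s<T$. If $g$ is lower semicontinuous on $\{s<T,\,x\ge0\}$, then $g_*$ is lower semicontinuous across $x=0$ as well.

Put $\cI_qg(s,x)=\E g(s,x-qU)$ and $\cI_{\alpha_t}=\int\cI_q\,\alpha_t(dq)$. Define
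\[
\cT^\alpha g(s,x,w)=\E_wg(s+\tau,x+Z^\alpha)=\int_0^\infty f_w(t)\,\cI_{\alpha_t}g(s+t,x+C^\alpha(t))\,dt,
\]
\[
\cT g(s,x,w)=\sup_{\alpha\in\sR(x)}\cT^\alpha g(s,x,w).
\]
Let $\sG$ be the set of $[0,1]$-valued functions $g$ that are nondecreasing in both variables, are continuous on $[0,\infty)^2$, and satisfy
\[
g(s+h,x)\le g(s,x+\eta ph),\qquad s,x,h\ge0 .
\]
Such a function equals $1$ when $x\ge\eta p(T-s)$, and it is upper semicontinuous on $[0,\infty)\times\R$. Finally, let $\omega(h)=\int_0^\infty|f(t+h)-f(t)|\,dt$. This tends to $0$ as $h\downarrow0$.

\begin{prop}\label{cont}
Let $g\in\sG$ and $H=\cT g$. For all $s,x,w,h\ge0$:

(1) $H$ is nondecreasing in $s$ and $x$, and $H(s+h,x,w)\le H(s,x+\eta ph,w)$;

(2) $\bar F(w)[H(s,x+ph,w)-H(s,x,w)]\le\omega(h)$;

(3) $|\bar F(w+h)H(s,x,w+h)-\bar F(w)H(s,x,w)|\le\omega(h)$.

\noindent In particular, $\bar FH$ is uniformly continuous, $H=1$ on $\Gamma$, and $H^0\in\sG$.
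\end{prop}

\begin{proof}
(1) Monotonicity is inherited from $g$ and from the sets $\sR(x)$. For the inequality we may assume that $s+h\le T<\infty$. Given $\alpha\in\sR(x)$, follow $\alpha$ until time $T-s-h$, use retention $0$ until time $T-s$, and use retention $1$ afterwards. The new plan belongs to $\sR(x+\eta ph)$. For $t<T-s-h$ we have $g(s+t,y+\eta ph)\ge g(s+h+t,y)$ for every real $y$. For larger $t$ the term $\cI g$ of the new plan equals $1$.

(2) Given $\alpha\in\sR(x+ph)$, let $\alpha'\in\sR(x)$ use retention $1$ for a time $h$ and then run $\alpha$. Discard the contribution of $\{\tau<h\}$ and use the monotonicity of $g$ in $s$. This gives
\begin{equation}\label{prefix}
\begin{split}
\cT^{\alpha'}g(s,x,w)&\ge\int_0^\infty f_w(t+h)\,\cI_{\alpha_t}g(s+t,x+ph+C^\alpha(t))\,dt\\
&\ge\cT^\alpha g(s,x+ph,w)-\omega(h)/\bar F(w).
\end{split}
\end{equation}

(3) The product $\bar F(w)\cT^\alpha g$ depends on $w$ only through the factor $f(w+t)$, and $\sR(x)$ does not depend on $w$.
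\end{proof}

\begin{prop}\label{step}
Let $g\in\sG$. For $x>0$,
\[
\cT g(s,x,w)=\sup\Big\{\cT^\alpha g_*(s,x,w):\ \alpha\text{ is a step plan and }\inf_t\,(x+C^\alpha(t))>0\Big\}.
\]
For every $x\ge0$, the supremum defining $\cT g$ may be restricted to step plans.
\end{prop}

\begin{proof}
The inequality ``$\ge$'' is clear. Let $0<\delta<x$, $\alpha\in\sR(x-\delta)$ and $L>0$. Choose step plans $\alpha^n\to\alpha^{[L]}$ that equal $1$ after time $L$. For large $n$ we have $x+C^{\alpha^n}\ge\delta/2$. The function $g_*$ agrees with a lower semicontinuous function except at time $T$, and $\PP_w(s+\tau=T)=0$. Also $g_*(t,y)\ge g(t,y-\delta)$. Hence \eqref{law} gives
\[
\liminf_n\cT^{\alpha^n}g_*(s,x,w)\ge\cT^{\alpha^{[L]}}g_*(s,x,w)\ge\cT^\alpha g(s,x-\delta,w)-\bar F_w(L).
\]
Let $L\to\infty$, take the supremum over $\alpha$, and let $\delta\downarrow0$ using Proposition \ref{cont}. This proves both assertions for $x>0$. The case $x=0$ follows from \eqref{prefix} as $h\downarrow0$.
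\end{proof}

\begin{thm}[Dynamic programming principle]\label{dpp}
Let $g_0=1$ on $\{x\ge0\}$, and define $V_{n+1}=\cT g_n$ and $g_{n+1}=V_{n+1}^0$. Then
\[
V_n\downarrow V,\qquad V^0\in\sG,\qquad V=\cT V^0 .
\]
Randomized strategies have the same value $V$, and one of them attains it.
\end{thm}

In particular, $V$ satisfies the estimates of Proposition \ref{cont}, which involve neither $G$ nor $T$. If $f$ has bounded variation, then $\bar FV$ is Lipschitz continuous.

\begin{proof}
The sequence $V_n$ decreases. By Proposition \ref{cont}, its limit $V_\infty$ is continuous and $g:=V_\infty^0\in\sG$. By Dini's theorem, $g_n\to g$ locally uniformly. Since $Z^\alpha\le p\tau$ for every plan, we obtain $V_\infty=\cT g$.

Let $A_n$ be the event of no ruin on $[s,T\wedge\sigma_n]$. Every randomized strategy satisfies $\PP_w(A_n)\le V_n(s,x,w)$. This follows by induction, conditioning on the first claim. If the first plan $\alpha$ is not feasible, replace it by $\alpha^{[L]}\in\sR(x)$ with $L=\inf\{t:x+C^\alpha(t)<0\}$. This changes the surplus only after ruin or after the horizon. Hence $J\le V_\infty$.

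Conversely, fix $\e>0$. Begin with a step plan that is $\e$-optimal for $\cT g(s,x,w)$. At the $n$th claim, round the time and the surplus down to a grid so fine that $g$ falls by at most $\e2^{-n-1}$. Then use a step plan that is feasible and $\e2^{-n-1}$-optimal at that grid point. By monotonicity, it is feasible and $\e2^{-n}$-optimal at the true state. The variables $Y_n=g(\sigma_n,X_{\sigma_n})\mathbf 1_{A_n}$ therefore satisfy
\[
\E_wY_1\ge V_\infty(s,x,w)-\e,\qquad\E_wY_{n+1}\ge\E_wY_n-\e2^{-n}.
\]
So this pure strategy has $J=\lim\PP_w(A_n)\ge V_\infty-2\e$, and $V=V_\infty$.

Finally, the set $\{(s,x,\alpha):\alpha\in\sR(x)\}$ is closed. By \eqref{law}, $\cT^\alpha g(s,x,w)$ is upper semicontinuous on it for each $w$. An upper semicontinuous function on a closed subset of the product of a metric space and a compact metric space has a Borel maximizer in the second variable \cite[Proposition 7.33]{BS}. With these maximizing plans, the preceding argument works with $\e=0$.
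\end{proof}

\begin{rem}
In \cite{TB}, where $T<\infty$, strategies must also be c\`adl\`ag. This does not change $V$. Let $\pi$ be a left-continuous strategy built from step plans. Put $\pi^h_t=\pi_{(t-h)+}$ for $t\ge s+h$, and $\pi^h_t=1$ before. Then $\pi^h$ is predictable and c\`adl\`ag, and its surplus converges to that of $\pi$ uniformly on $[s,T]$, almost surely, as $h\downarrow0$. So the c\`adl\`ag value $\tilde V$ satisfies $\tilde V(s,x+\delta,w)\ge V(s,x,w)$ for all $\delta>0$. Using retention $1$ for an initial time $\e$ now gives $\tilde V(s,x,w)\ge\bar F_w(\e)V(s+\e,x,w+\e)$. Let $\e\downarrow0$.
\end{rem}

\section{The Hamilton-Jacobi-Bellman equation}

Write $z=(s,x,w)$ and $e_q=(1,c(q),1)$, so that $e_q\cdot\nabla\varphi=\varphi_s+c(q)\varphi_x+\varphi_w$. Set
\[
\sL_q[u,\varphi](z)=e_q\cdot\nabla\varphi(z)+\lambda(w)\big[\cI_qu^0(s,x)-u(z)\big],\qquad\sL=\sup_{q\in[0,1]}\sL_q .
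\]
The HJB equation is
\begin{equation}\label{hjb}
\sL[u,u]=0,\qquad u=1\ \text{ on }\Gamma .
\end{equation}
Here $\cI_qu^0(s,x)=\int_{[0,x/q]}u(s,x-qy,0)\,dG(y)$, where the integral is over $[0,\infty)$ when $q=0$.

\begin{defn}\label{def}
(a) A bounded upper semicontinuous function $u$ on $D$ is a \emph{subsolution} if $u\le1$ on $\Gamma$, and $\sL[u,\varphi](z)\ge0$ whenever $\varphi\in C^1(D)$ and $u-\varphi$ has a local maximum relative to $D$ at $z\in\sD^*$.

(b) A bounded lower semicontinuous function $v$ on $D$ is a \emph{supersolution} if $v\ge1$ on $\Gamma$,
\begin{equation}\label{trace}
v(z)=\liminf_{\sD\ni z'\to z}v(z')\qquad\text{for }z\in\sD^*\setminus\sD,
\end{equation}
and $\sL[v,\varphi](z)\le0$ whenever $\varphi\in C^1(D)$ and $v-\varphi$ has a local minimum at $z\in\sD$.

(c) A \emph{constrained viscosity solution} of \eqref{hjb} is a function that is both.
\end{defn}

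Condition \eqref{trace} fixes the values of $v$ where no inequality is imposed, and it is automatic for continuous $v$. Local and global extrema give the same notion, since the functions are bounded and only $\nabla\varphi(z)$ enters. So for $T<\infty$ and functions continuous on $D$, this is Definition 4.3 of \cite{TB}.

For a plan $\alpha$, let $z^\alpha_t=(s+t,x+C^\alpha(t),w+t)$ be the state when no claim occurs. Splitting a plan at a time $h>0$ shows that, for $g\in\sG$ and $H=\cT g$,
\begin{equation}\label{split}
(\bar FH)(z)=\sup_{\alpha\in\sR(x)}\Big\{\int_0^hf(w+t)\,\cI_{\alpha_t}g(s+t,x+C^\alpha(t))\,dt+(\bar FH)(z^\alpha_h)\Big\}.
\end{equation}

\begin{thm}\label{visc}
For every $T\in(0,\infty]$, the function $V$ is a constrained viscosity solution of \eqref{hjb}.
\end{thm}

\begin{proof}
We know that $V$ is continuous and equals $1$ on $\Gamma$. Let $\varphi$ be a test function at $z$, normalized so that $\varphi(z)=V(z)$. For $z'=(s',x',w')$ put
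\[
\Lambda(z',q)=e_q\cdot\nabla(\bar F\varphi)(z')+f(w')\,\cI_qV^0(s',x').
\]
Then $\Lambda(z,q)=\bar F(w)\sL_q[V,\varphi](z)$. We apply \eqref{split} with $g=V^0$ and $H=V$.

\emph{Supersolution.} Let $z\in\sD$, and let $V\ge\varphi$ near $z$. A constant retention $q$ is feasible for a short time, so $\int_0^h\Lambda(z+te_q,q)\,dt\le0$ for small $h$. Divide by $h$ and let $h\downarrow0$. Fatou's lemma gives
\[
e_q\cdot\nabla\varphi(z)+\lambda(w)[\cI_qV^0_*(s,x)-V(z)]\le0,\qquad q\in[0,1].
\]
Since $x>0$, we have $\cI_0V^0_*(s,x)=\cI_0V^0(s,x)$, and $\cI_{q'}V^0_*(s,x)\ge\cI_qV^0(s,x)$ for $q'<q$. Letting $q'\uparrow q$ yields $\sL_q[V,\varphi](z)\le0$ for every $q$.

\emph{Subsolution.} Let $z\in\sD^*$, and let $V\le\varphi$ near $z$ in $D$. Suppose that $\sL[V,\varphi](z)<0$. The function $\Lambda$ is jointly upper semicontinuous, and $[0,1]$ is compact. So there is $\e>0$ such that $\Lambda(z',q)\le-\e$ for all $q$ and all $z'\in D$ near $z$. For small $h$, every feasible path $z^\alpha_t$, $t\le h$, stays in this neighborhood. Then \eqref{split} gives the contradiction
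\[
0\le\sup_{\alpha\in\sR(x)}\int_0^h\!\!\int\Lambda(z_t^\alpha,q)\,\alpha_t(dq)\,dt\le-\e h.\qedhere
\]
\end{proof}

The next result shows that randomization cannot be dropped from Theorem \ref{dpp}. It applies, for example, to exponential claims with $\lambda(w)=e^{-\beta w}$ on $[0,T]$ and $\beta$ large.

\begin{prop}\label{nonex}
Let $T<\infty$, and suppose that $G(y)\le Ly$ for all $y\ge0$. Let $\lambda$ be positive and $C^1$ on $[0,T]$, with
\[
-\lambda'/\lambda>2\lambda(0)+Lp(1+\eta)\quad\text{on }[0,T].
\]
Let $N(t)$ be the number of claims in the first $t$ units of time. Then, for $0\le w\le s<T$,
\[
V(s,0,w)=\E_w\big[\theta^{N(T-s)}\big],
\]
and no pure strategy attains this value.
\end{prop}

\begin{proof}
Denote the right-hand side by $a(s,w)>0$, and put $a_0(s)=a(s,0)$. The lottery \eqref{lot} attains $a(s,w)$ from zero capital, so $V(s,0,w)\ge a(s,w)$ by Theorem \ref{dpp}. The compensation formula gives
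\[
a_0'(s)=(1-\theta)\E_0\big[\theta^{N(T-s)}\lambda(W_{T-s})\big]\le\lambda(0)a_0(s),
\]
where the process starts at time $0$. Conditioning on the first claim gives
\[
\bar F(w)a(s,w)=\bar F(w+T-s)+\theta\int_s^Tf(w+r-s)a_0(r)\,dr.
\]
Hence $a$ is $C^1$ and $a_s+a_w=\lambda(w)(a-\theta a_0)$.

Put $b(s,w)=\theta\lambda(w)a_0(s)/p$ and $\Phi=a+bx$ for $x\ge0$. Then
\[
c(q)b=\lambda a_0(q-1+\theta),\qquad b_s+b_w\le b\,(\lambda'/\lambda+\lambda(0)),
\]
and $\cI_q\Phi^0\le a_0\PP(qU\le x)+b(s,0)x$. Also $\lambda(w)b(s,0)=\lambda(0)b$ and $\lambda a_0=p(1+\eta)b$. Combining these relations, we get
\[
\sL_q[\Phi,\Phi]\le\lambda a_0\big[\PP(qU\le x)-(1-q)-Lx\big]+xb\big[\lambda'/\lambda+2\lambda(0)+Lp(1+\eta)\big].
\]
The first bracket is nonpositive. This is obvious if $q\le Lx$, and otherwise the bracket is at most $-(1-q)(1-Lx/q)$. So $\sL_q[\Phi,\Phi]\le0$, with strict inequality unless $x=0$ and $q\in\{0,1\}$.

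Let $\pi$ be a pure strategy with ruin time $\varrho$. Since $\Phi\ge0$, and $\Phi\ge1$ at time $T$, Dynkin's formula gives
\[
J(s,0,w;\pi)\le a(s,w)+\E_w\int_s^{T\wedge\varrho}\sL_{\pi_t}[\Phi,\Phi](t,X_t,W_t)\,dt\le a(s,w).
\]
Suppose equality holds. Then survival has positive probability, and on that event $X_t=0$ and $\pi_t\in\{0,1\}$ for a.e.\ $t$. The first property forces $c(\pi_t)=0$ for a.e.\ $t$, which contradicts the second.
\end{proof}

\section{Uniqueness}

We first compare subsolutions and supersolutions with the operator $\cT$. We use the following identity: if $\chi$ is $C^1$ and $\chi(z)=(\bar Fu)(z)$, then
\begin{equation}\label{weight}
\bar F(w)\,\sL_q[u,\chi/\bar F](z)=e_q\cdot\nabla\chi(z)+f(w)\,\cI_qu^0(s,x).
\end{equation}

\begin{lem}\label{sub}
Let $u$ be a subsolution, $g\in\sG$ and $a,b\ge0$, with $a\ge1$ if $T<\infty$. If $u(s,x,0)\le ag(s,x)+b$ whenever $(s,x,0)\in D$, then
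\[
u\le a\cT g+bF_w(T-s)\quad\text{on }D.
\]
\end{lem}

\begin{proof}
Let $\rho$ be a smooth probability density supported in $[\delta,2\delta]$. Define
\[
\Psi^\delta(z)=\int(\bar F\cT g)(z+\xi)\prod_i\rho(\xi_i)\,d\xi,\qquad f^\delta(w)=\int f(w+r)\rho(r)\,dr .
\]
Apply \eqref{split} at the point $z+\xi$, with a constant retention $q$ and $h<\delta/(\eta p)$. Along this path the time and the surplus are at least $s$ and $x$. So the term $\cI_qg$ is at least $\cI_qg(s,x)$. Average over $\xi$, divide by $h$, and let $h\downarrow0$. We obtain $e_q\cdot\nabla\Psi^\delta+f^\delta\cI_qg\le0$ on all of $D$, including $x=0$. Hence the nonnegative $C^1$ function
\[
\Phi^\delta=a\Psi^\delta+a\int_w^\infty|f^\delta-f|+b\,[\bar F(w)-\bar F(w+T-s)]
\]
satisfies
\begin{equation}\label{classical}
e_q\cdot\nabla\Phi^\delta+f(w)\,\cI_qu^0\le0\quad\text{on }\sD^*,\text{ for all }q.
\end{equation}
As $\delta\downarrow0$, it converges uniformly to $\Phi:=\bar F(w)[a\cT g+bF_w(T-s)]$.

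Suppose that $\bar Fu-\Phi=4\e>0$ at some point $z_0$. Fix $\delta$ with $|\Phi^\delta-\Phi|\le\e$, and fix $w_1$ with $\bar F(w_1)\sup|u|\le\e$. For small $\gamma>0$ the function
\[
\bar Fu-\Phi^\delta-\e e^{-w}-\gamma x
\]
exceeds $\e$ at $z_0$. It is at most $\e$ on $\Gamma$, for $w\ge w_1$, and for large $x$. So it attains its maximum at a point of $\sD^*$ with $w\le w_1$. At that point, the subsolution inequality with \eqref{weight} and \eqref{classical} gives $0\le-\e e^{-w_1}+\gamma p$. This is false for small $\gamma$.
\end{proof}

\begin{lem}\label{super}
Let $v$ be a supersolution, and let $\alpha$ be a piecewise constant plan, pure or not. If $z^\alpha_t\in\sD$ for $0\le t\le h$, then
\begin{equation}\label{along}
v(z)\ge\int_0^hf_w(t)\,\cI_{\alpha_t}v^0_*(s+t,x+C^\alpha(t))\,dt+\bar F_w(h)\,v(z^\alpha_h).
\end{equation}
\end{lem}

\begin{proof}
By concatenation we may assume that $\alpha_t\equiv\alpha_0$. The function $j=f(w)\cI_{\alpha_0}v^0_*$ is lower semicontinuous on $\sD$, by Fatou's lemma. Choose affine coordinates $(t,y)$ in which $z^\alpha_t=(t,0)$. Integrate the supersolution inequalities with respect to $\alpha_0(dq)$, and use \eqref{weight} and $v^0_*\le v^0$. This shows that $\partial_t\chi+j\le0$ at every local minimum of $\bar Fv-\chi$ in $\sD$.

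Fix a small $r>0$, and let $j_1$ be continuous with $j_1(t)<j(t,0)$ on $[-r,h]$. For small $r'>0$, the cylinder $[-r,h]\times\{|y|\le r'\}$ lies in $\sD$, and $j_1(t)<j(t,y)$ on it. Put $\hat v=\bar Fv+\int_0^tj_1$, and suppose that $\hat v(0,0)<\hat v(h,0)$. Let $(t_n,y_n)$ minimize
\[
\hat v+n\big(|y|^2+(t^-)^2\big)
\]
over the cylinder. Then $y_n\to0$, $t_n^-\to0$ and $\hat v(t_n,y_n)\le\hat v(0,0)$. By lower semicontinuity, $t_n<h$ for large $n$. So the minimum is interior, and
\[
-j_1(t_n)+2nt_n^-+j(t_n,y_n)\le0 .
\]
This contradicts $j_1<j$. Hence $\hat v(0,0)\ge\hat v(h,0)$. Let $j_1$ increase to $j(\cdot,0)$ to obtain \eqref{along}.
\end{proof}

On the infinite horizon, the following maximum principle takes the place of a discount factor.

\begin{lem}\label{max}
(1) There is $\e_0\in(0,1)$ such that $\PP_0(Z^\alpha\le-\e_0)\ge\e_0$ for all $\alpha\in\sR$.

(2) Let $d:\R\to[0,\infty)$ be bounded and Borel, with $d=0$ on $(-\infty,0)$. Suppose that for each $x\ge0$ there are $x_n\to x$ such that
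\[
d(x)\le\limsup_n\ \sup_{\alpha\in\sR}\E_0\,d(x_n+Z^\alpha).
\]
Then either $d\equiv0$, or $\sup_{x<K}d<\sup d$ for every finite $K$. In particular, $\sup d=\limsup_{x\to\infty}d(x)$.
\end{lem}

\begin{proof}
(1) By \eqref{law}, the map $\alpha\mapsto\E_0\min\{(Z^\alpha)^-,1\}$ is continuous on the compact space $\sR$. It suffices to show that it never vanishes, for then half its minimum serves as $\e_0$. Suppose that $Z^\alpha\ge0$ a.s. Choose $y>0$ with $\PP(U\ge y)>0$. Since $f>0$ on $(0,\infty)$, we get $0\le y\bar\alpha_t\le C^\alpha(t)\le pt$ for a.e.\ $t$. Hence $c(\bar\alpha_t)<0$ for a.e.\ small $t$. This makes $C^\alpha$ negative near $0$, a contradiction.

(2) Put $d_K=\sup_{x<K}d$. By (1), $d_K\le\e_0d_{K-\e_0}+(1-\e_0)d_\infty$. Since $d_0=0$, induction gives $d_\infty-d_{n\e_0}\ge\e_0^nd_\infty$.
\end{proof}

\begin{thm}\label{main}
Under Assumption \ref{A}, let $u$ be a subsolution and $v$ a supersolution in the sense of Definition \ref{def}.

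(1) If $T<\infty$, then $u\le V\le v$ on $D$. Hence $V$ is the unique constrained viscosity solution.

(2) If $T=\infty$, then $\ell_v=\lim_{x\to\infty}v(x,0)$ exists and is nonnegative. With $\ell_u=\limsup_{x\to\infty}u(x,0)^+$, we have
\[
u\le\ell_uV\quad\text{and}\quad v\ge\ell_vV\qquad\text{on }D.
\]
In particular, $u\le v$ whenever $\ell_u\le\ell_v$.

(3) If $T=\infty$, the bounded constrained viscosity solutions are exactly the functions $\ell V$ with $\ell\ge0$. Either $V\equiv0$, or $V(x,0)\to1$ as $x\to\infty$ and $V$ is the only bounded solution with this limit.
\end{thm}

\begin{proof}
\emph{Case 1: $T<\infty$.} On $D$ we have $w\le s$, so $F_w(T-s)\le F(T)<1$. Let $b=\sup_D(u-V)^+$. Lemma \ref{sub} with $a=1$ and $g=V^0$ gives $b\le bF(T)$. Hence $u\le V$.

Now let $b=\sup_D(V-v)^+$. Then $V^0_*\le v^0_*+b$; at $x=0$ this holds because $v\ge-b$. Take $z\in\sD$ and a step plan $\alpha$ with $\inf_t(x+C^\alpha(t))>0$. The path $z_t^\alpha$ stays in $\sD$ until it reaches $\Gamma$ at some time $h<T-s$. By Lemma \ref{super}, lower semicontinuity, and $v\ge1$ on $\Gamma$,
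\[
v(z)\ge\int_0^hf_w(t)\,\cI_{\alpha_t}v^0_*(s+t,x+C^\alpha(t))\,dt+\bar F_w(h)\ge\cT^\alpha V^0_*(z)-bF(T).
\]
Proposition \ref{step} gives $V-v\le bF(T)$ on $\sD$. By \eqref{trace} this extends to $\sD^*$, and on $\Gamma$ we have $V\le v$. So $b=0$, which proves (1).

\medskip
\emph{Case 2: $T=\infty$.}

\emph{Step 1: subsolutions.} Let $a=\sup_xu(x,0)^+$, so that $u^0\le ag_0$. Repeated use of Lemma \ref{sub} with $b=0$ gives $u\le aV_n$ for all $n$. Hence $u\le aV$. Lemma \ref{max} applied to $d=V^0$ shows that $V^0(K)<1$ for every $K$. If $a>0$, then $\sup_{x\le K}u^0\le aV^0(K)<a$ for every $K$. So $a=\ell_u$ in all cases, and $u\le\ell_uV$.

\emph{Step 2: supersolutions converge at infinity.} For $y>0$ put
\[
B(y)=\theta v(y,0)+(1-\theta)\E v^0_*(y-U).
\]
Apply Lemma \ref{super} to the constant plan $\nu$ of \eqref{lot}, which has zero drift, and let $h\to\infty$. This gives $v(y,w)\ge B(y)$ for all $w>0$. We claim that
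\begin{equation}\label{key}
v(x,0)\ge B(y)\qquad\text{for }0<y<x .
\end{equation}
Fix $K>y$, put $i=\inf_{y<x<K}v(x,0)$, and suppose that $i<B(y)$. From a point $(x,w)$ with $y<x<K$ and $w>0$, use full reinsurance until the surplus reaches $y$. This takes the time $h=(x-y)/(\eta p)$, which is less than $h_K:=K/(\eta p)$. Lemma \ref{super} gives
\[
v(x,w)\ge F_w(h)\,i+\bar F_w(h)B(y)\ge i+\bar F_w(h_K)(B(y)-i).
\]
By \eqref{trace}, the last bound also holds for $w=0$. Taking the infimum over $x$ gives $i>i$. This contradiction proves \eqref{key}.

Let $\underline\ell$ and $\overline\ell$ be the lower and upper limits of $v(x,0)$ as $x\to\infty$. By \eqref{key}, $\underline\ell\ge B(y)$ for all $y>0$. Let $y\to\infty$ along a sequence on which $v(y,0)\to\overline\ell$. Fatou's lemma gives
\[
\underline\ell\ge\theta\,\overline\ell+(1-\theta)\underline\ell .
\]
So $\underline\ell=\overline\ell=:\ell_v$.

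\emph{Step 3: the lower bound.} For a constant $\ell\ge0$, put $d^\ell=(\ell V^0_*-v^0_*)^+$. Lemma \ref{super} with $h\to\infty$ and Proposition \ref{step} give
\begin{equation}\label{diff}
(\ell V-v)(x,w)\le\sup_{\alpha\in\sR}\E_wd^\ell(x+Z^\alpha),\qquad(x,w)\in\sD .
\end{equation}
For all $x\ge0$ we have $d^\ell(x)\le(\ell V-v)^+(x,0)$. Also $f_w\to f$ in $L^1$ as $w\downarrow0$. So \eqref{trace} and \eqref{diff} show that $d^\ell$ satisfies the hypothesis of Lemma \ref{max}(2).

Suppose that $\ell_v<0$. The lemma with $\ell=0$ gives $v^0_*\ge\ell_v$ everywhere. Choose $y>0$ with $G(y)<1$. Since $v^0_*$ vanishes on $(-\infty,0)$, we get
\[
\ell_v\ge B(y)\ge\ell_v[\theta+(1-\theta)G(y)]>\ell_v,
\]
which is absurd. Hence $\ell_v\ge0$, and we may take $\ell=\ell_v$. Then $d^\ell(x)\to0$ as $x\to\infty$, so $d^\ell\equiv0$. By \eqref{diff} and \eqref{trace}, $v\ge\ell_vV$ on $D$. This proves (2).

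\emph{Step 4: classification.} Each $\ell V$ with $\ell\ge0$ is a solution, by Theorem \ref{visc} and homogeneity. By (2), every solution $v$ equals $\ell_vV$. Applied to $V$ itself, this gives $V\equiv0$ or $\ell_V=1$.
\end{proof}

\section{The Ultimate Ruin Probability}

In this section $T=\infty$. We first decide between the two alternatives of Theorem \ref{main}(3).

\begin{thm}\label{crit}
Suppose that $\mu=\E U<\infty$, and put
\[
m=\int_0^\infty\bar F(t)\max\{p-\mu\lambda(t),\,-\eta p\}\,dt\in(-\infty,\infty].
\]

(1) If $m>0$, then $V>0$ on $D$, and $V(x,w)\to1$ as $x\to\infty$ for each $w$.

(2) If $m<0$, or if $m=0$ and $\E U^2<\infty$, then $V\equiv0$.
\end{thm}

We have $m\ge p\E_0\tau-\mu$. If $\E_0\tau<\infty$, the inequality is strict whenever $\mu\lambda$ exceeds $(1+\eta)p$ somewhere. So survival can be possible even when the net profit condition fails.

\begin{proof}
If $\E_0\tau<\infty$, or if $\alpha$ eventually equals $1$, Fubini's theorem gives
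\begin{equation}\label{mean}
\E_0Z^\alpha=\int_0^\infty\bar F(t)\,[c(\bar\alpha_t)-\mu\lambda(t)\bar\alpha_t]\,dt\le m .
\end{equation}

(1) Let $\alpha$ be the indicator of $\{t:\mu\lambda(t)\le(1+\eta)p\}$. For large $L$ we have $\E_0Z^{\alpha^{[L]}}>0$. Use $\alpha^{[L]}$ at the start and after every claim. The surplus at claim times is then a random walk drifting to $+\infty$, and between claims the surplus falls by at most $\eta pL$. So $V(x,0)>0$ for large $x$. Now use Theorem \ref{main}(3) and the bound $V(x,w)\ge\E_wV^0(x+p\tau-U)$, noting that $\tau$ is unbounded.

(2) Here $\E_0\tau<\infty$. It suffices to find a continuous $\phi:\R\to[0,\infty)$ with $\phi(\infty)=\infty$ such that
\begin{equation}\label{lyap}
\E_0\phi(x+Z^\alpha)\le\phi(x)\qquad\text{for }x\ge0,\ \alpha\in\sR(x).
\end{equation}
Indeed, Lemma \ref{max}(2) then gives $(V^0-\gamma\phi)^+\equiv0$ for every $\gamma>0$.

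\emph{Case 1: $m<0$.} Take $\phi(x)=(x+A)^+$. Feasibility gives $x+Z^\alpha\ge-U$. Hence
\[
\E_0\phi(x+Z^\alpha)\le\phi(x)+m+\E(U-A)^+,
\]
and \eqref{lyap} holds for large $A$.

\emph{Case 2: $m=0$ and $\E U^2<\infty$.} Let $E=\{t:\mu\lambda(t)<p/2\}$. Since $-c(q)\le\eta p(1-q)$, we have $-Z^\alpha\le Y+Y^\alpha$, where
\[
Y=U+2\eta\mu\int_0^\tau\lambda(t)\,dt,\qquad Y^\alpha=\eta p\int_{[0,\tau]\cap E}(1-\bar\alpha_t)\,dt .
\]
The variable $\int_0^\tau\lambda$ is standard exponential. So $\E_0Y^2<\infty$, and $\Pi(x)=\E_0(Y-x)^+$ is integrable on $(0,\infty)$. Comparing the integrands of $m$ and \eqref{mean} gives
\[
-\E_0Z^\alpha=m-\E_0Z^\alpha\ge(\eta+\tfrac12)p\int_E\bar F(t)(1-\bar\alpha_t)\,dt.
\]
Thus $\E_0Y^\alpha\le-\rho\,\E_0Z^\alpha$, where $\rho=\eta/(\eta+\frac12)<1$.

Let $\chi$ be the concave $C^1$ function with
\[
\chi(x)=x+A\quad(x\le-\e_0),\qquad\chi''(x)=-2\e_0^{-3}\Pi(x+A)\quad(x>-\e_0).
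\]
Choose $A>\e_0$ so large that $\chi'\ge\rho$. For $x\ge0$, Taylor's formula, Lemma \ref{max}(1) and $\E_0Z^\alpha\le0$ give
\[
\E_0\chi(x+Z^\alpha)\le\chi(x)+\rho\,\E_0Z^\alpha-\Pi(x+A).
\]
On the other hand,
\[
\E_0\chi^-(x+Z^\alpha)=\E_0(-Z^\alpha-x-A)^+\le\Pi(x+A)-\rho\,\E_0Z^\alpha .
\]
Adding the two bounds proves \eqref{lyap} for $\phi=\chi^+$.
\end{proof}

We turn to the asymptotics. Put
\[
M(r)=\E e^{rU},\qquad\kappa_w(r)=\inf_{\alpha\in\sR}\E_we^{-rZ^\alpha}.
\]

\begin{assum}\label{Cr}
There is $R>0$ such that $\kappa_0(R)=1$ and $M(r)<\infty$ for some $r>R$.
\end{assum}

We shall use the following elementary facts. For $r>0$ and $L\in[0,\infty]$,
\begin{equation}\label{trunc}
\begin{gathered}
Z^{\alpha^{[L]}}=Z^\alpha\ \text{ on }\{\tau<L\},\\
e^{-rZ^{\alpha^{[L]}}}\le e^{-rC^\alpha(\tau)}e^{rU},\qquad e^{-rC^\alpha(\tau)}\le e^{-rZ^\alpha}.
\end{gathered}
\end{equation}

Assumption \ref{Cr} holds, for instance, if $m>0$ and $M$ is finite everywhere. In that case $\kappa_0$ is lower semicontinuous on $(0,\infty)$, by \eqref{law} and compactness. It is also upper semicontinuous: by \eqref{trunc} the infimum may be restricted to plans $\alpha^{[L]}$ with $L<\infty$, and each of these gives a continuous function of $r$. The plan in the proof of Theorem \ref{crit}(1) shows that $\kappa_0(r)<1$ for small $r$. Lemma \ref{max}(1) gives $\kappa_0(r)\ge\e_0e^{r\e_0}\to\infty$.

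\begin{prop}\label{profile}
Under Assumption \ref{Cr}, put $k(w)=\kappa_w(R)$.

(1) We have $\kappa_0(r)>1$ for all $r>R$. In particular, $R$ is unique.

(2) The function
\[
q^*(w)=\operatorname*{arg\,min}_{q\in[0,1]}\{\lambda(w)M(Rq)-Rc(q)k(w)\}
\]
is continuous on $(0,\infty)$. For each $w\ge0$, the pure plan $q^*(w+\cdot)$ is the only minimizer in $\kappa_w(R)$. Moreover,
\begin{equation}\label{ode}
k'=\lambda k-\lambda M(Rq^*)+Rc(q^*)k,\qquad k(0)=1 .
\end{equation}
\end{prop}

\begin{proof}
(1) Put $Y=e^{-RZ^\alpha}$ and $\gamma=r/R>1$. The variable $Y^\gamma-1-\gamma(Y-1)$ is nonnegative. On $\{Z^\alpha\le-\e_0\}$ it exceeds a positive constant that does not depend on $\alpha$. Now use $\E_0Y\ge1$ and Lemma \ref{max}(1).

(2) We have $0<\E_we^{-Rp\tau}\le k(w)\le M(R)$. A minimizer exists by \eqref{law} and compactness. It is pure by Jensen's inequality, because $M$ is strictly convex. For pure plans, $Z^\alpha$ is affine in $\alpha$. So two minimizers $\alpha,\alpha'$ satisfy $Z^\alpha=Z^{\alpha'}$ a.s. Then, for some $y>0$, the difference $\Delta=C^\alpha-C^{\alpha'}$ solves $y\Delta'=p(1+\eta)\Delta$ a.e., with $\Delta(0)=0$. Hence $\alpha=\alpha'$.

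Let $\alpha$ be the minimizer for $w=0$. Splitting plans at time $w$ shows that $\alpha_{w+\cdot}$ is the minimizer for $w$. Therefore
\begin{equation}\label{S}
S(w):=\int_w^\infty f(t)e^{-RC^\alpha(t)}M(R\alpha_t)\,dt=\bar F(w)e^{-RC^\alpha(w)}k(w).
\end{equation}
In particular, $k$ is continuous. Let $q\in[0,1]$ and let $E$ be a bounded Borel set. Differentiate the objective at $\alpha$ in the direction $(q-\alpha)\mathbf 1_E$. By Fubini's theorem and \eqref{S},
\[
\int_E\bar Fe^{-RC^\alpha}(q-\alpha_t)\big[\lambda M'(R\alpha_t)-p(1+\eta)k\big]\,dt\ge0 .
\]
So $\alpha_t$ satisfies, for a.e.\ $t$, the optimality condition of the strictly convex problem defining $q^*(t)$. Hence $\alpha=q^*$ a.e. Continuity of $q^*$ follows from that of $\lambda$ and $k$. Differentiating \eqref{S} gives \eqref{ode}.
\end{proof}

\begin{thm}\label{CL}
Under Assumption \ref{Cr}, there is $\zeta\in(0,\infty)$ such that, for every $w\ge0$,
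\[
1-V(x,w)\sim\zeta\,k(w)\,e^{-Rx}\qquad\text{as }x\to\infty .
\]
If $\alpha^x\in\sR(x)$ attains $\cT V^0(x,w)$, then for every $L<\infty$,
\[
\lim_{x\to\infty}\int_0^L\!\!\int|q-q^*(w+t)|\,\alpha^x_t(dq)\,dt=0 .
\]
\end{thm}

\begin{proof}
Put $\psi=1-V^0$ and $h(x)=e^{Rx}\psi(x)$ on $\R$. By Theorem \ref{dpp},
\begin{equation}\label{heq}
e^{Rx}(1-V(x,w))=\min_{\alpha\in\sR(x)}\E_w\big[e^{-RZ^\alpha}h(x+Z^\alpha)\big].
\end{equation}
Write $C^*$ and $Z^*$ for the quantities associated with the plan $q^*$. Let $\PP^*$ be the probability measure with density $e^{-RZ^*}$ with respect to $\PP_0$. Then $\PP^*(\tau>t)=S(t)$.

\emph{Step 1: the cost of feasibility.} Put $\beta=(1+\eta)/(\eta M'(R))$. Where $q^*<1$, optimality gives $\lambda M'(Rq^*)\ge p(1+\eta)k$. There,
\[
-S'/S=\lambda M(Rq^*)/k\ge\beta\eta p\ge-\beta c(q^*).
\]
The inequality $-S'/S\ge-\beta c(q^*)$ is trivial where $q^*=1$. Hence $S\le e^{\beta C^*}$. For $x\ge0$, let $t_x=\inf\{t:C^*(t)<-x\}$, which is at least $x/(\eta p)$. Then
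\[
\PP^*(C^*(\tau)<-x)\le\PP^*(\tau\ge t_x)\le e^{-\beta x}.
\]
Fix $\e>0$ with $2\e<\beta$ and $M(R+2\e)<\infty$. By \eqref{trunc},
\begin{equation}\label{dom}
\E_0e^{(R+2\e)(U-C^*(\tau))}\le M(R+2\e)\,\E^*e^{-2\e C^*(\tau)}<\infty .
\end{equation}
Let $Z_x$ be the increment of the plan $(q^*)^{[t_x]}\in\sR(x)$. Again by \eqref{trunc},
\begin{equation}\label{err}
\E_0\big[e^{-RZ_x};\tau\ge t_x\big]\le M(R)e^{-\beta x}.
\end{equation}
By \eqref{dom} and dominated convergence, $\E_0e^{-rZ_x}\to\E_0e^{-rZ^*}<\infty$ for $0<r\le R+2\e$.

\emph{Step 2: $h$ is bounded.} Let $\phi_+(x)=e^{-Rx}(1-e^{-\e x}+e^{-2\e x})$, so that $\phi_+\ge\frac34e^{-Rx}$ on $\R$. We have
\[
\begin{split}
e^{(R+\e)x}\big[\E_0\phi_+(x+Z_x)-\phi_+(x)\big]={}&e^{\e x}(\E_0e^{-RZ_x}-1)-(\E_0e^{-(R+\e)Z_x}-1)\\
&+e^{-\e x}(\E_0e^{-(R+2\e)Z_x}-1).
\end{split}
\]
By Step 1 and Proposition \ref{profile}(1), the upper limit of this expression is at most $1-\kappa_0(R+\e)<0$. So $\E_0\phi_+(x+Z_x)\le\phi_+(x)$ for all $x$ beyond some $x_0\ge0$. Choose $A$ with $A\phi_+\ge1$ on $(-\infty,x_0]$. By induction, $1-g_n\le A\phi_+$ for all $n$. Hence $\psi\le A\phi_+$. Since $h(x)=e^{Rx}$ for $x<0$, the function $h$ is bounded on $\R$.

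\emph{Step 3: $h$ is bounded away from zero on $[0,\infty)$.} Choose $\gamma\in(0,1)$ such that
\[
(1-\gamma M(R+2\e))\,\kappa_0(R+\e)\ge1.
\]
Put $\phi_-(x)=e^{-Rx}(1+e^{-\e x}-\gamma e^{-2\e x})$, and let $A'=\sup_\R\phi_-<\infty$. For $\alpha\in\sR(x)$ we have $x+C^\alpha\ge0$, so \eqref{trunc} gives
\[
\E_0e^{-(R+2\e)(x+Z^\alpha)}\le M(R+2\e)\,\E_0e^{-(R+\e)(x+Z^\alpha)}<\infty .
\]
It follows that
\[
\E_0\phi_-(x+Z^\alpha)\ge e^{-Rx}+e^{-(R+\e)x}\ge\phi_-(x).
\]
Thus Lemma \ref{max}(2) applies to $d=(\phi_-/A'-\psi)^+$, which tends to $0$ at infinity. So $d\equiv0$, and $h\ge1/A'$ on $[0,\infty)$.

\emph{Step 4: $h$ converges.} We first show that $Z^*$ is not concentrated on a lattice. Otherwise there is $y>0$ such that $C^*(t)-yq^*(t)$ lies in the lattice for a.e.\ $t$. By continuity this function is constant on $(0,\infty)$, so $y(q^*)'=c(q^*)$. The only bounded solution is $q^*\equiv1-\theta$. Then $Z^*=-(1-\theta)U$, which contradicts $\E_0e^{-RZ^*}=1$.

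By \eqref{dom}, $\E^*|Z^*|<\infty$. Since $\E^*e^{RZ^*}=1$, Jensen's inequality gives $\E^*Z^*<0$. Define the bounded function
\[
H(x)=\E^*\int_{Z^*}^0h(x+y)\,dy=\int_\R h(x+y)K(y)\,dy,
\]
where $K(y)=\PP^*(Z^*<y)$ for $y<0$ and $K(y)=-\PP^*(Z^*>y)$ for $y>0$. The function $H$ is Lipschitz. By \eqref{heq} and \eqref{err}, for a.e.\ $x\ge0$,
\[
H'(x)=h(x)-\E^*h(x+Z^*)\le\|h\|_\infty M(R)e^{-\beta x}.
\]
So $H$ has a finite limit at $+\infty$.

The kernel $K$ is integrable. Its Fourier transform is $(1-\E^*e^{i\xi Z^*})/(i\xi)$ for $\xi\ne0$, and $-\E^*Z^*$ at $0$. Hence it has no zeros. Wiener's Tauberian theorem \cite[Chapter II]{Ko} says that, for such a kernel and bounded $h$, the relation $\int h(x+y)K(y)\,dy\to\zeta\int K$ as $x\to+\infty$ implies the same relation for every integrable kernel. So there is $\zeta$ such that $\delta^{-1}\int_x^{x+\delta}h\to\zeta$ for each $\delta>0$. Since $\psi$ is nonincreasing,
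\[
\frac{e^{-R\delta}}\delta\int_x^{x+\delta}h\le h(x)\le\frac{e^{R\delta}}\delta\int_{x-\delta}^xh .
\]
Hence $h(x)\to\zeta$. By Steps 2 and 3, $\zeta\in(0,\infty)$.

\emph{Step 5: general age and optimal plans.} In \eqref{heq} use the plan $q^*(w+\cdot)^{[x/(\eta p)]}$. By \eqref{trunc} and dominated convergence,
\[
\limsup_{x\to\infty}e^{Rx}(1-V(x,w))\le\zeta k(w).
\]
Now let $x_n\to\infty$. By compactness we may pass to a subsequence on which $\alpha^{x_n}\to\alpha$. By \eqref{law} and Step 4, the variables $e^{-RZ^{\alpha^{x_n}}}h(x_n+Z^{\alpha^{x_n}})$ converge in law to $\zeta e^{-RZ^\alpha}$. Fatou's lemma gives
\[
\liminf_ne^{Rx_n}(1-V(x_n,w))\ge\zeta\,\E_we^{-RZ^\alpha}\ge\zeta k(w).
\]
This proves the asymptotic formula. It also shows that every limit point $\alpha$ is a minimizer, so $\alpha=q^*(w+\cdot)$ by Proposition \ref{profile}. Hence $\alpha^x\to q^*(w+\cdot)$ in $\sR$, which gives the last assertion.
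\end{proof}

\begin{rem}
Unless the arrivals are Poisson, $R$ is strictly larger than the adjustment coefficient of every constant retention $q\in(0,1)$. Indeed, if that coefficient is at least $R$, then $\E_0e^{-RZ^q}\le1$, and so $q^*\equiv q$. The optimality condition makes $k$ a constant multiple of $\lambda$. Then \eqref{ode} becomes $\lambda'=\lambda(\lambda-b)$ for a constant $b$. A nonconstant positive solution of this equation either blows up or is integrable, and Assumption \ref{A} excludes both.
\end{rem}

\section{Concluding Remark}

Theorem \ref{main} extends the uniqueness theorem of Tian and Bai \cite{TB} to arbitrary claim distributions, to semicontinuous solutions and to the infinite horizon, where it describes all bounded solutions. It requires only Assumption \ref{A}. Moment conditions enter only in Section 6. There we have not decided between the two alternatives when $\E U=\infty$, or when $m=0$ and $\E U^2=\infty$. We have also not treated the asymptotics outside Assumption \ref{Cr}, or models with investment.

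\end{document}
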